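# Random Bases in Invertible Operator Models: Sample Bounds from the Rank Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Balle, Quattoni and Carreras (2012) select the Hankel sub-block used to learn a weighted automaton by cutting random strings at random positions. Their sample bound involves condition numbers that can be arbitrarily large. We show that when the operators of the target are invertible, only its rank $r$ matters. Over any field, $O(r\log r)$ strings of length $O(r^2/\gamma)$ suffice, drawn from any mixture of product distributions with symbol probabilities at least $\gamma$. Such automata can therefore be learned exactly from one batch of value queries, without equivalence queries. The number of strings is optimal, their length is optimal up to a logarithm, and exponentially many strings can be needed once the operators have rank $r-1$. The main tool is an inequality, of optimal order in the dimension, on how fast a random matrix product moves a vector out of a subspace.

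## 1. Introduction

Spectral algorithms for hidden Markov models and weighted automata (Hsu et al., 2009) recover a function on all strings from a finite piece of its Hankel matrix. The prefixes and suffixes indexing this piece must form a *basis*, meaning that the piece has the same rank as the whole matrix. Balle et al. (2012) view the choice of a basis as the choice of a local loss. They propose to make it by cutting each sample string once, at a uniform position, and prove that $O(\eta\log(1/\delta))$ strings suffice. Here $\eta$ depends on the spectra of two covariance matrices, and is unbounded already for mixtures of two coins.

Later work has approached the choice of basis in other ways. Denis et al. (2016) show that large sub-blocks can be estimated accurately, and Quattoni et al. (2017) maximize a combinatorial surrogate for the rank. Strings of logarithmic length suffice for generic HMM (Huang et al., 2016), and for HMM satisfying structural conditions (Sharan et al., 2017). Arbitrary targets can be learned exactly with the help of equivalence queries (Beimel et al., 2000). When samples replace these queries, the guarantee becomes approximate (see also Kakade et al., 2023).

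Being a basis is an algebraic property, so one may ask: *for which targets do random cuts succeed after a number of steps polynomial in the rank alone?* Some restriction is needed, since an automaton can hide its support on a single long string. We show that it is enough for the operators to be invertible. This covers every HMM with a nonsingular transition matrix and positive emission probabilities, however ill-conditioned, slowly mixing or overcomplete.

Our first result concerns random matrix products. Suppose the orbit of a vector under some invertible matrices spans an $r$-dimensional space. We prove that, up to an additive delay of order $r^2/\gamma$, a random trajectory spends at least a fraction $c/r$ of its expected time outside any subspace of codimension $c$.

For permutation matrices and coordinate subspaces, statements of this kind go back to Aleliunas et al. (1979). For finite groups and hyperplanes, the limiting fraction $1/r$ is the uncertainty inequality of Meshulam (1992). For general matrices, the escape lemma of Eskin et al. (2005) provides one short escaping string, which may have exponentially small probability. Gorodetski & Kleptsyn (2022) prove subspace avoidance for non-stationary products under non-degeneracy assumptions. The closest uniform bound we know is due to Becker & Breuillard (2025). For connected semisimple groups in dimension $d$, they show that the probability of lying in a proper subvariety decays exponentially, at a rate carrying a factor $4^{-d^2}$. Decay to zero is false in our generality, but our inequality needs no assumption on the group or the field. We know of no earlier bound of this generality that is polynomial in the dimension.

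Our second result is the sample bound for random cuts. It yields an exact non-adaptive learning algorithm, and a single local loss that is correct for all invertible targets of a given rank. We also show how to obtain a basis from just one string.

Our third result is a set of lower bounds, which show that the rates are essentially tight and that neither invertibility nor the assumption on the sample can simply be dropped.

Like the theorem of Balle et al., our results concern the rank of the exact sub-block. They do not bound its smallest singular value, which still matters when the entries are estimated from data.

## 2. Invertible Automata and Their Bases

### 2.1. Notation

Fix a field $\mathbb F$ and an alphabet $\Sigma$ of size $m\ge2$. The empty string is $\lambda$, and $x_{\le t}$ is the prefix of $x$ of length $t$. A weighted automaton (WA) $A=\langle\alpha_1^\top,\alpha_\infty,\{A_a\}\rangle$ computes $f(x)=\alpha_1^\top A_x\alpha_\infty$, where $A_x=A_{x_1}\cdots A_{x_{|x|}}$. The rank $r$ of $f$ is the rank of its Hankel matrix $H_f(u,v)=f(uv)$. It equals the number of states of a minimal WA for $f$. We assume $r\geq1$.

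We call $f$ *invertible* if some WA for $f$ has all its operators invertible. A minimal WA is obtained by restricting to an invariant subspace and then taking a quotient, so its operators are invertible too.

Subspaces of $\mathbb F^r$ consist of row vectors. A subspace $Y$ is *invariant* if $YA_a\subseteq Y$ for all $a$.

### 2.2. Noisy Distributions over Strings

Let $0<\gamma\le1/m$. A *$\gamma$-product distribution* draws a string of fixed length with independent symbols, giving each symbol probability at least $\gamma$ at each position. The probabilities may vary with the position. A distribution on $\Sigma^*$ is *$\gamma$-noisy* if it is a mixture of $\gamma$-product distributions, possibly of different lengths. Both classes are closed under reversing strings.

Uniform strings are $(1/m)$-noisy. An arbitrary source becomes $(\rho/m)$-noisy if each symbol is independently resampled uniformly with probability $\rho$. An HMM with emission probabilities at least $\gamma$, run for an externally chosen length, is $\gamma$-noisy, as one sees by conditioning on the hidden path. If its transition matrix is nonsingular, it is also an invertible target. Such an HMM may therefore supply its own sample.

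Throughout, we write
$$T=\frac{r(r-1)}{2\gamma}.$$

### 2.3. Bases from Random Cuts

A pair of sets $\mathcal U,\mathcal V\subseteq\Sigma^*$ is a *basis* for $f$ if the $\mathcal U\times\mathcal V$ sub-block of $H_f$ has rank $r$. Given a minimal WA, put $p_u=\alpha_1^\top A_u$ and $s_v=A_v\alpha_\infty$. Since $H_f(u,v)=p_us_v$, the pair is a basis exactly when both $\{p_u\}_{u\in\mathcal U}$ and $\{s_v\}_{v\in\mathcal V}$ have rank $r$.

The *Random Basis* algorithm (Balle et al., 2012, Algorithm 1) receives $N$ independent strings from a distribution $\mathcal D$. It cuts each string $x$ at a uniform position in $\{0,\dots,|x|\}$, and puts the left part in $\mathcal U$ and the right part in $\mathcal V$.

## 3. Escaping Subspaces via Random Prefixes

The prefix vectors fail to span only if they all lie in some proper subspace. The following theorem bounds the time a trajectory can spend in one.

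**Theorem 1.** *Let $\{A_a\}$ be invertible $r\times r$ matrices over $\mathbb F$, and suppose that the vectors $p_u=\alpha_1^\top A_u$, $u\in\Sigma^*$, span $\mathbb F^r$. Let $x$ have length $L$ and a $\gamma$-product distribution. Then every subspace $W$ of codimension $c$ satisfies*
$$\sum_{t=0}^{L}\mathbb P\big[p_{x_{\le t}}\notin W\big]\;\ge\;\frac cr\,(L+1-T).\tag{1}$$

The proof is given in Appendix A. The sum over $t$ is essential, since a periodic automaton can lie in $W$ at arbitrarily late times with probability one. The uniform cut in Random Basis performs exactly this average.

The orbit of $\alpha_1^\top$ may be infinite, so we do not try to show that the trajectory mixes. We instead dominate it by a random subspace whose dimension is a martingale in $[0,r]$. This is a linear version of the evolving sets of Morris & Peres (2005); see also Lovász & Simonovits (1990). The total variance of the martingale is bounded, so at most times all operators send the subspace to the same image. We then rearrange the subspaces seen at all times into one nested family, and show that most of its members are invariant.

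Taking $W=\{z:z\alpha_\infty=0\}$ and $\gamma=1/m$ gives a useful special case. Let $\mu$ draw a uniform length in $\{0,\dots,mr^2\}$ and then a uniform string of that length. Every nonzero invertible $g$ of rank at most $r$ satisfies
$$\mathbb P_{u\sim\mu}[g(u)\ne0]\ \ge\ \frac1{2r}.\tag{2}$$

## 4. Finding a Basis

We now replace $\eta$ by a quantity that depends on the target only through its rank.

**Theorem 2.** *Let $f$ be invertible of rank $r$, let $\mathcal D$ be $\gamma$-noisy, and put*
$$q=\mathbb E_{x\sim\mathcal D}\max\Big\{0,\;1-\frac{T}{|x|+1}\Big\}.$$
*Random Basis on $N$ strings returns a basis for $f$ with probability at least $1-2re^{-qN/r}$. In particular, if the strings have length at least $r^2/\gamma$, then $N\ge2r\ln(2r/\delta)$ strings suffice with probability at least $1-\delta$.*

*Proof.* Fix a minimal WA. Divide (1) by $L+1$ and average over the components of $\mathcal D$. This shows that the vector of a random prefix lies outside any given subspace of codimension $c$ with probability at least $qc/r$.

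Let $c_i$ be the codimension of the span of the first $i$ prefix vectors. The strings are independent, so $\mathbb Ec_{i+1}\le(1-q/r)\,\mathbb Ec_i$. Hence $\mathbb P[c_N>0]\le re^{-qN/r}$.

Transposing the operators and reversing the strings gives the same bound for the suffixes, and a union bound proves the first claim. For the second, note that $q\ge1/2$. $\square$

A *value query* returns $f(x)$ for a chosen string $x$.

**Corollary 3.** *Invertible functions of rank at most $r$ can be learned exactly, with probability at least $1-\delta$, from $O(mr^2\log^2(2r/\delta))$ non-adaptive value queries of length at most $2mr^2+1$, using polynomially many field operations.*

*Proof.* Apply Theorem 2 to uniform strings of length $mr^2$, and add $\lambda$ to $\mathcal U$ and $\mathcal V$. Query all $uv$ and $uav$ with $u\in\mathcal U$, $a\in\Sigma$ and $v\in\mathcal V$.

Choose a largest nonsingular submatrix $H$ of the sub-block, indexed by $\mathcal U'\times\mathcal V'$. On the same indices let $H_a(u,v)=f(uav)$. Output the WA with initial vector $(f(v))_{v\in\mathcal V'}$, operators $H^{-1}H_a$, and final vector $H^{-1}(f(u))_{u\in\mathcal U'}$. If $(\mathcal U,\mathcal V)$ is a basis, this is the minimal WA conjugated by the matrix with columns $s_v$, $v\in\mathcal V'$. $\square$

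The number of queries is within a squared logarithm of the number of parameters of the automaton. With a larger sample, the basis can even be fixed before the target is chosen.

**Corollary 4.** *Run Random Basis on $N$ uniform strings of length $mr^2$, for a suitable $N=O(mr^3\log^2(mr)+r\log(1/\delta))$. With probability at least $1-\delta$, the output is simultaneously a basis for every invertible function over $\mathbb F$ of rank at most $r$.*

*Proof.* We use two known results.

- Over any field, $D$ polynomials of degree at most $d$ in $n$ variables have at most $\binom{Dd+n}{n}$ zero patterns (Rónyai et al., 2001).
- For a set family of VC dimension $D$, a sample of size $O(\epsilon^{-1}(D\log(1/\epsilon)+\log(1/\delta)))$ meets every member of measure at least $\epsilon$, with probability at least $1-\delta$ (Blumer et al., 1989).

On strings of length at most $mr^2$, the values of an $r$-state WA are polynomials of degree at most $d=mr^2+2$ in its $n=mr^2+2r$ parameters. The VC dimension $D$ of the supports therefore satisfies $2^D\le(Dd+1)^n$, so $D=O(mr^2\log(mr))$.

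The prefixes form an independent sample from $\mu$, and so do the suffixes. By (2), with probability at least $1-\delta$ both samples meet the support of every nonzero invertible function of rank at most $r$. Given a minimal WA of an invertible target and any vector $\xi\ne0$, both $u\mapsto p_u\xi$ and $v\mapsto\xi^\top s_v$ are such functions. Hence both sets of vectors span. $\square$

### 4.1. A Basis from a Single String

Theorem 2 reads $O(r^3\log r/\gamma)$ symbols in total. A factor $r$ can be saved by cutting one string at every position and exchanging the roles of the two parts.

**Theorem 5.** *Let $f$ be invertible of rank $r$. Draw $x$ from a $\gamma$-noisy distribution on strings of length at least $\lceil4T\rceil\lceil\log_2(2r/\delta)\rceil$. Let $\mathcal U$ be the set of all suffixes of $x$, and $\mathcal V$ the set of all its prefixes. Then $(\mathcal U,\mathcal V)$ is a basis for $f$ with probability at least $1-\delta$.*

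The proof is in Appendix A.3. In control terms, the theorem says that a switched linear system is controllable and observable along one random switching sequence. For controllable systems with invertible modes, Mason & Girard (2025) construct a controllable sequence of length at most $r(r+1)/2$ from knowledge of the system. When the modes share one input vector, Theorem 5 comes within a factor $O(\log r/\gamma)$ of this bound without looking at the system.

## 5. Lower Bounds

We first examine the rates, and then the hypotheses.

**Proposition 6.** *Let $m\ge3$ and $r\to\infty$, and require success probability at least $1/2$. There are invertible targets and $\gamma$-product distributions for which:*

1. *Random Basis needs $(1-o(1))\,r\ln r$ strings, even for arbitrarily large lengths;*
2. *Random Basis with $N=r^{O(1)}$ needs length $\Omega(r^2/(\gamma\log r))$, and the method of Theorem 5 needs length $\Omega(r^2/\gamma)$;*
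3. *inequality (1) fails if $T$ is replaced by any number below $r^2/(512\gamma)$.*

*Proof.* For the first part, let $f$ indicate that $r$ divides $|x|$, and take a length $L$ with $r\mid L+1$. The prefix lengths must cover all residues modulo $r$. This is the coupon collector's problem.

For the other parts, let $\Delta(x)$ be the number of $a$'s in $x$ minus the number of $b$'s, and let $f$ indicate that $r\mid\Delta(x)$. Its minimal WA permutes the residues modulo $r$. Give $a$ and $b$ probability $\gamma$ each, so that $\Delta(x_{\le t})$ is a centered walk of variance $2\gamma t$.

Both methods require a prefix with $|\Delta|\ge h=\lfloor r/2\rfloor$. By Bernstein's inequality, a random cut yields one with probability at most $2\exp(-h^2/(4\gamma L+2h/3))$. By Kolmogorov's inequality, a string has such a prefix with probability at most $2\gamma L/h^2$. This proves the second part.

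Finally, let $W$ be spanned by the residues at distance less than $r/4$ from zero, so that $c\ge r/4$. Take $L=\lfloor r^2/(256\gamma)\rfloor$. By Chebyshev's inequality, each term in (1) is at most $1/8$. Any valid replacement for $T$ is thus at least $(L+1)/2$. $\square$

For long strings $q$ tends to $1$, so Theorem 2 matches the first part including the leading constant.

**Proposition 7.** *The following hold for success probability at least $1/2$.*

1. *Random Basis can need $2^{\Omega(r)}$ strings for an invertible target, even if every symbol has probability at least $1/3$ conditionally on the preceding ones.*
2. *Random Basis can need $2^{\Omega(r)}$ uniform strings over three symbols, of any length, for a target whose minimal operators have rank $r-1$.*
3. *For $m=2(r-1)$, any algorithm needs $\Omega(2^r)$ value queries, even adaptive ones, to learn exactly all $r$-state WA whose operators have rank at least $r-1$.*

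*Proof.* For the first part, use the target defined by $\Delta$ over $\{a,b\}$. Let the source move $\Delta$ towards zero with probability $2/3$, and toss a fair coin at zero. The chain $|\Delta|$ has the stationary measure $\nu(0)=1$, $\nu(j)=3\cdot2^{-j}$ for $j\geq1$. This measure dominates the initial law, and hence the law at every time. So a prefix has $|\Delta|\ge h$ with probability at most $6\cdot2^{-h}$.

For the second part, take states $1,\dots,r$, with $1$ initial and $r$ final. Let one symbol shift the state up and the other two shift it down, with weight zero on leaving the interval. This WA is minimal, and a basis needs a prefix that reaches $r$. By the gambler's ruin formula, a uniform string has one with probability at most $1/(2^r-1)$.

For the third part, keep the same states and use symbols $a_{i,0},a_{i,1}$ for $1\le i<r$. Given $w\in\{0,1\}^{r-1}$, let $a_{i,w_i}$ exchange states $i$ and $i+1$, and let $a_{i,1-w_i}$ send state $i$ to zero. Both symbols fix all other states.

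Suppose $w$ and $w'$ first differ at $i$. Their runs agree, and stay in states at most $i$, until a symbol of index $i$ is read in state $i$. At that moment one of the two runs dies. The $2^{r-1}$ functions therefore have disjoint nonempty supports. For uniform $w$, an algorithm making $Q$ queries succeeds with probability at most $(Q+1)/2^{r-1}$. $\square$

## 6. Conclusion

For invertible operator models, the difficulty of choosing a local loss is governed by the rank of the target. We have shown that: (1) random products leave every proper subspace on the time scale of a walk on a cycle with $r$ vertices; (2) random cuts find a basis from an optimal number of strings; (3) exact learning needs no equivalence queries, and one basis can serve all targets; and (4) losing one unit of rank in the operators can make these tasks exponentially hard.

## A. Technical Proofs

### A.1. Three Lemmas

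We repeatedly use the following inequality for subspaces:
$$\dim(S\cap Y)+\dim(S\cap Y')\le\dim(S\cap(Y+Y'))+\dim(S\cap Y\cap Y').\tag{3}$$
It holds because $(S\cap Y)+(S\cap Y')\subseteq S\cap(Y+Y')$. It is an equality when $S=\mathbb F^r$.

A *family* $\mathcal S$ is a finite list of subspaces $S_i$ with weights $w_i\ge0$. Its *mass* is $|\mathcal S|=\sum_iw_i\dim S_i$. We write $\mathcal S\preceq\mathcal S'$ if $\mathcal S'$ is obtained from $\mathcal S$ by enlarging members and appending new ones, in any order. The families $\mathcal SM$ and $\mathcal S\cap W$ are defined member by member.

The first lemma rearranges a family into nested subspaces. The construction is the Harder–Narasimhan filtration, known in combinatorial optimization as the principal partition (Harder & Narasimhan, 1975; Fujishige, 1980). The monotonicity argument is that of Topkis (1978).

**Lemma 8.** *To each family $\mathcal S$ one can assign subspaces $F_\theta(\mathcal S)$, nonincreasing in $\theta>0$, such that:*

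- *(a) $\int_0^\infty\dim F_\theta(\mathcal S)\,d\theta=|\mathcal S|$;*
- *(b) $\mathcal S\preceq\mathcal S'$ implies $F_\theta(\mathcal S)\subseteq F_\theta(\mathcal S')$;*
- *(c) $F_\theta(\mathcal SM)=F_\theta(\mathcal S)M$ for every invertible $M$;*
- *(d) $F_\theta(\mathcal S)\subseteq\sum_iS_i$.*

*Proof.* Put $G_\theta(Y)=\sum_iw_i\dim(S_i\cap Y)-\theta\dim Y$. This function takes finitely many values, and by (3) it is supermodular. Its maximizers are thus closed under sums. Let $F_\theta(\mathcal S)$ be the largest one.

Property (c) is immediate. Property (d) holds because intersecting $Y$ with $\sum_iS_i$ preserves the first term of $G_\theta$.

Let $G$ and $G'$ be two functions of this form, with largest maximizers $F$ and $F'$. If $G'-G$ is nondecreasing under inclusion, then
$$G'(F+F')-G'(F')\ \ge\ G(F+F')-G(F')\ \ge\ G(F)-G(F\cap F')\ \ge\ 0,$$
and so $F\subseteq F'$. This gives monotonicity in $\theta$. It also gives (b). Indeed, for $S\subseteq S'$, the difference $\dim(S'\cap Y)-\dim(S\cap Y)$ is the dimension of the image of $S'\cap Y$ in $S'/S$, which is nondecreasing in $Y$. Appending a member is the case $S=0$.

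Finally, $\phi(\theta)=\max_YG_\theta(Y)$ is a maximum of finitely many affine functions. It equals $|\mathcal S|$ at $0$, vanishes for large $\theta$, and has derivative $-\dim F_\theta(\mathcal S)$ wherever it is differentiable. This proves (a). $\square$

The second lemma defines one step of the evolving subspace. Write $\Gamma S=\sum_aSA_a$ and $b(S)=\dim\Gamma S-\dim S$.

**Lemma 9.** *Let $S$ be a subspace, and let $\pi$ be a distribution on $\Sigma$ with $\pi(a)\ge\gamma$ for all $a$. There is a random subspace $S'\subseteq\Gamma S$, taking finitely many values, such that:*

- *(a) $\mathbb E\dim(S'\cap Y)\ge\sum_a\pi(a)\dim(SA_a\cap Y)$ for every subspace $Y$;*
- *(b) $\mathbb E\dim S'=\dim S$ and $\operatorname{Var}(\dim S')\ge2\gamma\,b(S)$.*

*Proof.* List the symbols as $a_1,\dots,a_m$. Put $R_j=SA_{a_1}+\dots+SA_{a_j}$, and put $I_j=R_{j-1}\cap SA_{a_j}$ for $j\ge2$. Let $S'$ be each of $R_m,I_2,\dots,I_m$ with probability $\gamma$, and each $SA_a$ with probability $\pi(a)-\gamma$. By (3),
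$$\dim(R_{j-1}\cap Y)+\dim(SA_{a_j}\cap Y)\le\dim(R_j\cap Y)+\dim(I_j\cap Y).$$
Summing over $j=2,\dots,m$ gives (a), with equality for $Y=\mathbb F^r$. The operators are invertible, so $\dim SA_a=\dim S$, and therefore $\mathbb E\dim S'=\dim S$.

The numbers $b_j=\dim S-\dim I_j=\dim R_j-\dim R_{j-1}$ are nonnegative integers with sum $b(S)$. The variance is thus $\gamma\big(b(S)^2+\sum_jb_j^2\big)\ge2\gamma\,b(S)$. $\square$

Now fix subspaces $K_0\subseteq Z$. Let $x_1,\dots,x_L$ be independent with laws $\pi_1,\dots,\pi_L$, all bounded below by $\gamma$. Define
$$K_{t+1}=K_tA_{x_{t+1}}\cap Z.\tag{4}$$
We compare this process with a second one, starting at $S_0=K_0$. Given $S_t$, draw $S'_{t+1}$ from Lemma 9 with $\pi=\pi_{t+1}$, and set $S_{t+1}=S'_{t+1}\cap Z$. We run it for $L+1$ steps, taking $\pi_{L+1}$ uniform.

The second process is defined on a finite probability space. Let $\mathcal S$ be the family that lists $S_t(\omega)$ with weight $\mathbb P[\omega]$, for every outcome $\omega$ and every $0\le t\le L$. Write $F_\theta=F_\theta(\mathcal S)$. Let $B$ be the set of $\theta>0$ for which $F_\theta$ is not invariant. It is a finite union of intervals, since the $F_\theta$ are nested.

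**Lemma 10.** *The following hold.*

- *(a) For every subspace $Y$, $\ \sum_{t=0}^L\mathbb E\dim(K_t\cap Y)\le\int_0^\infty\dim(F_\theta\cap Y)\,d\theta$.*
- *(b) $\int_B\dim F_\theta\,d\theta\le2T\dim K_0$. If $Z=\mathbb F^r$, the bound improves to $T\dim K_0$.*

*Proof.* Put $d=\dim K_0$. We may assume $d\ge1$.

*Claim 1: $\mathbb E\dim(K_t\cap Y)\le\mathbb E\dim(S_t\cap Y)$ for all $Y$ and $t\le L$.* This is clear for $t=0$. Using independence, the induction hypothesis and Lemma 9(a) in turn,
$$\begin{aligned}\mathbb E\dim(K_{t+1}\cap Y)&=\sum_a\pi_{t+1}(a)\,\mathbb E\dim\big(K_t\cap(Z\cap Y)A_a^{-1}\big)\\&\le\sum_a\pi_{t+1}(a)\,\mathbb E\dim(S_tA_a\cap Z\cap Y)\\&\le\mathbb E\dim(S_{t+1}\cap Y).\end{aligned}$$

By this claim, the sum in (a) is at most $|\mathcal S\cap Y|$. Lemma 8(b) and (d) give $F_\theta(\mathcal S\cap Y)\subseteq F_\theta\cap Y$. Part (a) now follows from Lemma 8(a).

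*Claim 2: $B$ has Lebesgue measure at most $d+\sum_{t=0}^L\mathbb E\,b(S_t)$.* As in Crandall & Tartar (1980), we exploit the fact that the rearrangement preserves both order and mass. Let $\mathcal S^*$ list $S_0,\Gamma S_0(\omega),\dots,\Gamma S_L(\omega)$ for each $\omega$, all with weight $\mathbb P[\omega]$. Since $S_{t+1}\subseteq\Gamma S_t$, we have $\mathcal S\preceq\mathcal S^*$. Since $S_tA_a\subseteq\Gamma S_t$, we also have $\mathcal SA_a\preceq\mathcal S^*$ for every $a$. By Lemma 8(b) and (c),
$$F_\theta+\sum_aF_\theta A_a\subseteq F_\theta(\mathcal S^*).$$
Thus $\dim F_\theta(\mathcal S^*)-\dim F_\theta$ is nonnegative everywhere, and at least $1$ on $B$. Its integral is $|\mathcal S^*|-|\mathcal S|=d+\sum_{t=0}^L\mathbb E\,b(S_t)$.

*Claim 3: $\sum_{t=0}^L\mathbb E\,b(S_t)\le d(R-d)/(2\gamma)$, where $R=r$ if $Z=\mathbb F^r$ and $R=2r$ otherwise.* The function $g(k)=k(R-k)$ is nonnegative on $[0,r]$. We have $g(\dim S_{t+1})\le g(\dim S'_{t+1})$: in the first case the two subspaces coincide, and in the second $g$ is increasing on $[0,r]$. By Lemma 9(b),
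$$\mathbb E\,g(\dim S_{t+1})\le\mathbb E\,g(\dim S_t)-2\gamma\,\mathbb E\,b(S_t).$$
Summing over $0\le t\le L$ proves the claim.

Since $\gamma\le1/2$ and $d\geq1$, Claims 2 and 3 bound the measure of $B$ by $d(1+R-d)/(2\gamma)\le dR/(2\gamma)$. A non-invariant subspace has dimension at most $r-1$, which gives (b). $\square$

### A.2. Proof of Theorem 1

We may assume $L+1\ge T$. We use induction on $r$, and distinguish two cases. Only the first can occur when $r=1$.

*Case 1: every invariant $Y$ satisfies $\dim(Y\cap W)\le(1-c/r)\dim Y$.* Apply Lemma 10 with $Z=\mathbb F^r$ and with $K_0$ the line spanned by $\alpha_1^\top$. Then $K_t$ is the line spanned by $p_{x_{\le t}}$, so $\dim(K_t\cap W)$ is the indicator of the event $p_{x_{\le t}}\in W$. By Lemma 9(b), $\mathbb E\dim S_t=1$ for all $t$. Hence $\int_0^\infty\dim F_\theta\,d\theta=L+1$, and
$$\begin{aligned}\sum_{t=0}^L\mathbb P[p_{x_{\le t}}\notin W]&\ge\int_0^\infty\big(\dim F_\theta-\dim(F_\theta\cap W)\big)\,d\theta\\&\ge\frac cr\int_{(0,\infty)\setminus B}\dim F_\theta\,d\theta\\&\ge\frac cr\,(L+1-T).\end{aligned}$$

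*Case 2: some invariant $Y$ satisfies $\dim(Y\cap W)>(1-c/r)\dim Y$.* Then $Y$ is neither $0$ nor $\mathbb F^r$. Pass to the quotient by $Y$, of dimension $r'=r-\dim Y$. The induced operators are invertible, and the images of the $p_u$ span the quotient. The image of $W$ has codimension
$$c'=c-\dim Y+\dim(Y\cap W)>\frac cr\,r'.$$
A vector whose image lies outside the image of $W$ lies outside $W$. By the induction hypothesis, the left side of (1) is at least
$$\frac{c'}{r'}\Big(L+1-\frac{r'(r'-1)}{2\gamma}\Big)\ \ge\ \frac cr\,(L+1-T).\qquad\square$$

### A.3. Proof of Theorem 5

By conditioning on the mixture component, we may assume that $x$ has a $\gamma$-product distribution. Fix a minimal WA and let $Z=\{z:z\alpha_\infty=0\}$. An invariant subspace of $Z$ annihilates every $s_v$, so by minimality it is zero.

Consider process (4) from any $K_0\subseteq Z$, for $\ell=\lceil4T\rceil$ steps. Every $F_\theta$ lies in $Z$ by Lemma 8(d), so $F_\theta=0$ outside $B$. Since $\dim K_t$ is nonincreasing, Lemma 10 gives
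$$(\ell+1)\,\mathbb E\dim K_\ell\ \le\ \sum_{t=0}^{\ell}\mathbb E\dim K_t\ \le\ \int_B\dim F_\theta\,d\theta\ \le\ 2T\dim K_0.$$
Thus $\mathbb E\dim K_\ell\le\frac12\dim K_0$.

Now start from $K_0=Z$, and apply this bound conditionally to $j=\lceil\log_2(2r/\delta)\rceil$ consecutive blocks of $\ell$ symbols. We obtain $\mathbb P[K_{j\ell}\ne0]\le r2^{-j}\le\delta/2$. By induction on $t$,
$$K_t=\{z:\ z\,s_{x_{\le i}}=0\text{ for all }0\le i\le t\}\,A_{x_{\le t}}.$$
So $K_{j\ell}=0$ implies that the vectors $s_v$, with $v$ a prefix of $x$, have rank $r$.

Transposing the operators and reversing $x$ shows that the vectors $p_u$, with $u$ a suffix of $x$, also have rank $r$ except with probability $\delta/2$. A union bound completes the proof. $\square$

## References

Aleliunas, R., Karp, R. M., Lipton, R. J., Lovász, L., and Rackoff, C. Random walks, universal traversal sequences, and the complexity of maze problems. *FOCS*, 1979.

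Balle, B., Quattoni, A., and Carreras, X. Local loss optimization in operator models: A new insight into spectral learning. *ICML*, 2012.

Becker, O. and Breuillard, E. Uniform spectral gaps, non-abelian Littlewood–Offord and anti-concentration for random walks. arXiv:2512.15364, 2025.

Beimel, A., Bergadano, F., Bshouty, N. H., Kushilevitz, E., and Varricchio, S. Learning functions represented as multiplicity automata. *JACM*, 2000.

Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. K. Learnability and the Vapnik–Chervonenkis dimension. *JACM*, 1989.

Crandall, M. G. and Tartar, L. Some relations between nonexpansive and order preserving mappings. *Proc. AMS*, 1980.

Denis, F., Gybels, M., and Habrard, A. Dimension-free concentration bounds on Hankel matrices for spectral learning. *JMLR*, 2016.

Eskin, A., Mozes, S., and Oh, H. On uniform exponential growth for linear groups. *Inventiones Mathematicae*, 2005.

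Fujishige, S. Lexicographically optimal base of a polymatroid with respect to a weight vector. *Mathematics of Operations Research*, 1980.

Gorodetski, A. and Kleptsyn, V. Non-stationary version of Furstenberg theorem on random matrix products. arXiv:2210.03805, 2022.

Harder, G. and Narasimhan, M. S. On the cohomology groups of moduli spaces of vector bundles on curves. *Mathematische Annalen*, 1975.

Hsu, D., Kakade, S. M., and Zhang, T. A spectral algorithm for learning hidden Markov models. *COLT*, 2009.

Huang, Q., Ge, R., Kakade, S. M., and Dahleh, M. Minimal realization problems for hidden Markov models. *IEEE Transactions on Signal Processing*, 2016.

Kakade, S. M., Krishnamurthy, A., Mahajan, G., and Zhang, C. Learning hidden Markov models using conditional samples. arXiv:2302.14753, 2023.

Lovász, L. and Simonovits, M. The mixing rate of Markov chains, an isoperimetric inequality, and computing the volume. *FOCS*, 1990.

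Mason, P. and Girard, A. Controllable sequences of minimal length for discrete-time switched linear control systems. arXiv:2507.04731, 2025.

Meshulam, R. An uncertainty inequality for groups of order $pq$. *European Journal of Combinatorics*, 1992.

Morris, B. and Peres, Y. Evolving sets, mixing and heat kernel bounds. *Probability Theory and Related Fields*, 2005.

Quattoni, A., Carreras, X., and Gallé, M. A maximum matching algorithm for basis selection in spectral learning. *AISTATS*, 2017.

Rónyai, L., Babai, L., and Ganapathy, M. K. On the number of zero-patterns of a sequence of polynomials. *Journal of the AMS*, 2001.

Sharan, V., Kakade, S. M., Liang, P., and Valiant, G. Learning overcomplete HMMs. *NIPS*, 2017.

Topkis, D. M. Minimizing a submodular function on a lattice. *Operations Research*, 1978.
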